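# A note on the all pairs parametric maximum flow problem with a critical node

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the maximum flow values between all pairs of nodes of an undirected network with $n$ nodes, in which only the capacities of the edges at one critical node vary. We show that a single tree, depending only on the constant part of the network, represents all these values for every choice of the varying capacities. Each of its $2n-3$ edges is weighted by one minimum cut problem, fixed in advance.

When the varying capacities are nondecreasing functions of a parameter, $\binom n2$ cuts suffice for all pairs and all values of the parameter, and this bound is attained. When they are also affine, the worst-case number of Gomory–Hu trees needed is $\Theta(n^2)$, and the whole problem can be solved in the time bound of $O(n)$ push-relabel computations. A fixed tree may fail to exist as soon as two disjoint edges vary, and in directed networks the number of cuts can be cubic.

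**Keywords** Maximum flow · Parametric capacity · Gomory–Hu tree

## Introduction

Two classical results allow many maximum flow problems to be solved together. Gomory and Hu (1961) showed that, in an undirected network with $n$ nodes, $n-1$ cuts arranged in a *cut tree* serve all pairs of nodes. Gallo, Grigoriadis, and Tarjan (1989) showed that, for one pair, a chain of fewer than $n$ cuts serves all values of a parameter, provided that only the source and sink capacities vary, monotonically and in opposite directions.

Arai, Ueno, and Kajitani (1993) moved the parameter to the arcs incident to a node other than the source and the sink. Scutellà (2007) combined such a *critical node* with a parametric source and sink, and proved that the minimum cuts can be arranged in two chains. Her note ends with a referee's suggestion to look at all pairs of nodes under capacity variations.

A critical node is a natural setting for this suggestion, because every pair of nodes then has only $O(n)$ breakpoints. We ask whether the two savings can be obtained at once: *can $O(n)$ parametric problems, chosen in advance, serve all pairs and all values of the parameter?* The difficulty is that the pairs used by the Gomory–Hu algorithm depend on the cuts it finds, and hence on the parameter.

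Earlier results give weaker bounds. Treating each pair separately takes $\binom n2$ parametric computations and gives $O(n^3)$ cuts. Elmaghraby (1964) studied all pairs with one varying edge. Barth, Berthomé, Diallo, and Ferreira (2006) handle $k$ varying edges with $2^k$ cut trees, but a critical node may have $k=n-1$. Hartmann and Wagner (2012) update a cut tree after each change of a single edge. Flake, Tarjan, and Tsioutsiouliklis (2004) give all the edges at one node a common capacity, and show that the clusterings obtained by removing that node from the cut tree are nested. Finally, for polynomially bounded integer capacities, one cut tree can be computed in almost linear time (Abboud et al., 2025), but we will see that $\Omega(n^2)$ different trees may be needed.

Here we answer the question positively for undirected networks with one critical node $u$.

- One tree, built from the network without $u$, represents the all pairs maximum flow values for *every* choice of the capacities at $u$. Only its weights change, and no monotonicity is needed (Theorem 2.1).
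- For nondecreasing capacities, $\binom n2$ cuts suffice for all pairs and all values of the parameter, and this number is exact (Theorems 2.2 and 2.3). A single pair may need $n-1$ cuts, yet on average one cut per pair is enough.
- For nondecreasing affine capacities, the worst-case number of cut trees is $\Theta(n^2)$ (Theorems 2.3 and 2.4). The whole problem is solved by one cut tree computation and $2n-3$ parametric computations (Theorem 2.5).

The number of cuts and the number of parametric computations are thus both smaller by a factor of order $n$ than in the pair-by-pair approach. We also show that the problem contains $\Omega(n)$ independent minimum cut problems, and we characterize the sets of varying edges for which a fixed tree always exists.

The shape of our tree is not new. It is a binary connectivity hierarchy, like the ancestor tree of Cheng and Hu (1991). Such hierarchies have been used to decide which pairs are affected by the insertion of one edge (Baswana and Pandey, 2022; Bhanja, Kenneth-Mordoch, and Petruschka, 2026). To our knowledge, it has not been observed that the hierarchy, suitably reweighted, remains exact after the insertion of a node with arbitrary edges.

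Section 1 reviews cut trees and parametric networks. Section 2 contains the new results, and Section 3 concludes.

## 1 The all pairs parametric maximum flow problem

### 1.1 Cut trees

Let $G=(V,E)$ be an undirected network with $n\ge 3$ nodes, $m\ge n$ edges and nonnegative capacities. Edges of capacity zero are allowed. For $X\subseteq V$, let $c(X)$ be the capacity of the edges with exactly one end in $X$. The set $X$ *separates* $s$ and $t$, or is an *$s$–$t$ cut*, if it contains exactly one of them. The minimum capacity $\kappa(s,t)$ of such a cut is the maximum flow value between $s$ and $t$. We use the standard inequalities

$$c(X\cap Y)+c(X\cup Y)\le c(X)+c(Y),\tag{1}$$

$$c(X\setminus Y)+c(Y\setminus X)\le c(X)+c(Y),\tag{2}$$

$$\kappa(s,t)\ge\min\{\kappa(s,r),\kappa(r,t)\}.\tag{3}$$

Deleting an edge $ab$ from a tree on $V$ leaves two components, which define its *fundamental cut*. The tree is a *cut tree* if this is a minimum $a$–$b$ cut for every tree edge $ab$. In that case, for all $s$ and $t$, any cheapest fundamental cut along the $s$–$t$ path is a minimum $s$–$t$ cut.

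**Theorem 1.1** (Gomory and Hu, 1961; Gusfield, 1990). *A cut tree can be built in $O(n^2)$ time, plus $n-1$ calls to any routine returning a minimum cut of $G$ for a given pair. Every minimum $s$–$t$ cut is a fundamental cut of some cut tree.*

The last statement follows by using the given cut in the first step of the Gomory–Hu construction.

Let $W$ be the maximum weight of a spanning tree of the complete graph on $V$, with weights $\kappa$. For a tree $T$ on $V$, let $W_T$ be the total capacity of its fundamental cuts. We include a proof of the following known fact (see Hassin, 1988).

**Property 1.1.** *$W_T\ge W$, with equality if and only if $T$ is a cut tree.*

**Proof:** View cuts as vectors over $GF(2)$, indexed by the pairs of nodes. Take $n-1$ independent cuts and a maximum spanning tree $T^*$. Every nonzero sum of these cuts is a cut, and so it separates the ends of some edge of $T^*$. The square incidence matrix between the cuts and the edges of $T^*$ is therefore nonsingular. Hence the cuts can be matched to edges of $T^*$ whose ends they separate, and their total capacity is at least $W$.

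The fundamental cuts of $T$ are independent, and they remain so if the cut of an edge $ab$ is replaced by any $a$–$b$ cut. Thus $W_T\ge W$, and equality forces $T$ to be a cut tree. Conversely, a cut tree has $W_T=\sum_{ab\in T}\kappa(a,b)\le W$. □

### 1.2 Networks with a critical node

Fix a *critical node* $u$ and let $U=V\setminus\{u\}$. The network $G-u$ has constant capacities, and its cut function is denoted by $d$. The edge $uv$ has a variable capacity $w(v)\ge0$. We name each cut by its side not containing $u$, so that

$$c_w(X)=d(X)+w(X),\qquad X\subseteq U,$$

where $w(X)=\sum_{v\in X}w(v)$. A minimum $s$–$t$ cut $Y\subseteq U$ is *minimal* if no proper subset of $Y$ is a minimum $s$–$t$ cut.

When $w=w_\lambda$ depends on a parameter $\lambda\in[0,\Lambda]$, we write $c_\lambda$ and $\kappa_\lambda$. The network is *monotone* if every $w_\lambda(v)$ is nondecreasing in $\lambda$. It is *affine* if it is monotone and every $w_\lambda(v)$ is an affine function.

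For $\emptyset\ne A\subseteq P\subseteq U$, consider the problem

$$\min\{c_\lambda(X): A\subseteq X\subseteq P\}.\tag{4}$$

By (1), it has a least minimizer. If $V\setminus P$ is shrunk into a source and $A$ into a sink, only the source capacities vary. The following result therefore applies.

**Theorem 1.2** (Gallo, Grigoriadis, and Tarjan, 1989). *In a monotone network, the least minimizer of (4) can only lose elements as $\lambda$ increases. In an affine network, the optimal value is concave and piecewise linear, with fewer than $n$ pieces. This function and a nested family of minimizers, one for each piece, can be computed in $O(nm\log(n^2/m))$ time.*

The nested family is stored in $O(n)$ space, by recording when each node leaves it.

## 2 One tree for all the values of the parameter

### 2.1 The fixed tree

Let $T_0$ be any cut tree of $G-u$. We define a family of *classes*, each of which induces a subtree of $T_0$. The set $U$ is a class, and we put $P_U=U$. Given a class with at least two nodes, choose in its subtree an edge $e$ whose fundamental cut is cheapest. Deleting $e$ splits the class into two *sibling* classes $A$ and $B$. Let $P_A\supseteq A$ and $P_B\supseteq B$ be the two components of $T_0-e$. By the choice of $e$,

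$$P_A\text{ is a minimum }a\text{–}b\text{ cut of }G-u\text{ for all }a\in A,\ b\in B.\tag{5}$$

There are $2n-3$ classes. Let $\mathcal T$ be the tree whose nodes are the classes and $u$. For $A\neq U$, an edge $e_A$ joins $A$ to the class from which it was split, and an edge $e_U$ joins $U$ to $u$. Identifying $\{v\}$ with $v$, the leaves of $\mathcal T$ are the nodes of $G$. The edge $e_A$ lies on the $s$–$t$ path exactly when $A$ separates $s$ and $t$.

None of this depends on $w$. Give $e_A$ the weight

$$z_A(w)=\min\{c_w(X):A\subseteq X\subseteq P_A\},$$

and let $Z_A(w)$ be the least minimizer.

**Property 2.1.** *Let $A$ and $B$ be siblings, and let $X\subseteq U$ with $B\not\subseteq X$. Then $c_w(X\cap P_A)\le c_w(X)$ for every $w\ge0$.*

**Proof:** The set $X\cup P_A$ contains $A$ and misses some node of $B$. By (5), $d(X\cup P_A)\ge d(P_A)$. Submodularity of $d$ gives $d(X\cap P_A)\le d(X)$. Clearly $w(X\cap P_A)\le w(X)$. □

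**Theorem 2.1 (Fixed tree property).** *For every $w\ge0$ and all distinct $s,t\in V$,*

$$\kappa_w(s,t)=\min\{z_A(w): e_A\text{ lies on the }s\text{–}t\text{ path of }\mathcal T\}.$$

*Moreover, every minimal minimum $s$–$t$ cut equals $Z_A(w)$ for some edge $e_A$ of this path.*

**Proof:** We first show that $\kappa_w(s,t)\le z_A(w)$ whenever $s\in A$ and $t\notin A$. Let $X$ be any minimizer for $z_A(w)$. If $t\notin X$, then $X$ is an $s$–$t$ cut and we are done.

Suppose that $t\in X$. Then $t\ne u$, so $A\ne U$, and $A$ has a sibling $A'$. This sibling is disjoint from $P_A$, and hence from $X$. Let $C\ni s$ and $D\ni t$ be the siblings into which the smallest class containing $s$ and $t$ is split. We have $A\subseteq C$. Also $A\ne C$, since otherwise $t\in A'$. Therefore $A'\subseteq C$, and so $C\not\subseteq X$. Property 2.1 gives

$$c_w(X\cap P_D)\le c_w(X)=z_A(w).$$

The set $X\cap P_D$ contains $t$ and not $s$, which proves the inequality.

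Conversely, let $Y\subseteq U$ be a minimum $s$–$t$ cut, say with $s\in Y$. Let $A$ be the largest class with $s\in A\subseteq Y$. It separates $s$ and $t$. Either $A=U=Y$, or the sibling of $A$ is not contained in $Y$. In both cases, using Property 2.1 in the second,

$$\kappa_w(s,t)=c_w(Y)\ge c_w(Y\cap P_A)\ge z_A(w)\ge\kappa_w(s,t).$$

This proves the formula. It also shows that $Y\cap P_A$ is a minimizer for $z_A(w)$, so $s\in Z_A(w)\subseteq Y$. Thus $Z_A(w)$ is a minimum $s$–$t$ cut, and it equals $Y$ if $Y$ is minimal. □

Combining this with Theorem 1.2 gives an all pairs version of the nesting property.

**Corollary 2.1.** *In a monotone network, the minimal minimum cuts of all pairs, over all values of the parameter, can be covered by $2n-3$ chains.*

### 2.2 Counting the minimum cuts

Corollary 2.1 bounds the number of cuts by $O(n^2)$. To obtain the exact bound, we relate each cut to the cut trees of earlier parameter values. A set is *connected in* a tree if it induces a subtree.

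**Property 2.2.** *In a monotone network, let $\lambda\le\mu$. Every minimal minimum cut at $\mu$ is connected in every cut tree at $\lambda$.*

**Proof:** Let $Y$ be a minimal minimum $r$–$t$ cut at $\mu$, with $r\in Y$. For every $Y'$ with $r\in Y'\subsetneq Y$,

$$c_\lambda(Y')-c_\lambda(Y)=c_\mu(Y')-c_\mu(Y)+(w_\mu-w_\lambda)(Y\setminus Y')>0.\tag{6}$$

Suppose that $Y$ is not connected in a cut tree $T$ at $\lambda$. Then the path in $T$ from $r$ to some $y\in Y$ steps from a node $p\in Y$ to a node $q\notin Y$. Let $P$ be the component of $T-pq$ containing $p$. It contains $r$ but not $y$.

Since $Y\cup P$ separates $p$ and $q$, we have $c_\lambda(Y\cup P)\ge c_\lambda(P)$. By (1), $c_\lambda(Y\cap P)\le c_\lambda(Y)$. This contradicts (6). □

The next proof uses the triangular criterion of the linear algebra method (Babai and Frankl, 1992).

**Theorem 2.2.** *In a monotone network, at most $\binom n2$ sets occur as minimal minimum cuts, over all pairs and all values of the parameter.*

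**Proof:** List these sets as $X_1,\dots,X_k$, where $X_j$ occurs at $\lambda_j$ and $\lambda_1\le\dots\le\lambda_k$. By Theorem 1.1, there is a cut tree $T_j$ at $\lambda_j$ with an edge $a_jb_j$ such that $X_j$ is the component of $T_j-a_jb_j$ containing $a_j$.

Let $\tau(j)$ be the largest $i\le k$ such that $X_j$ is connected in each of $T_1,\dots,T_i$. By Property 2.2, $\tau(j)\ge j$. If $\tau(j)<k$, choose $r_j\in X_j$ whose path to $a_j$ in $T_{\tau(j)+1}$ leaves $X_j$. If $\tau(j)=k$, put $r_j=a_j$. Define

$$p_j(y)=y_{r_j}\,(y_{a_j}-y_{b_j}),$$

a quadratic form in the real variables $y_v$, $v\in U$, where $y_u=0$. Write $p_j(X)$ for its value at the incidence vector of $X$. Then $p_j(X_j)=1$.

Suppose that $p_j(X_l)\ne0$ and $\tau(l)\ge\tau(j)$. Then $X_l$ is connected in $T_j$, and it contains $r_j$ and exactly one of $a_j,b_j$. So it lies in one component of $T_j-a_jb_j$, which must be $X_j$. Consequently

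$$\{a_j,r_j\}\subseteq X_l\subseteq X_j.$$

If $\tau(j)<k$, the choice of $r_j$ shows that $X_l$ is not connected in $T_{\tau(j)+1}$. Hence $\tau(l)=\tau(j)$ in every case.

We have shown that, for $l\ne j$, $p_j(X_l)\ne0$ implies either $\tau(l)<\tau(j)$, or $\tau(l)=\tau(j)$ and $|X_l|<|X_j|$. If the indices are sorted lexicographically by $(\tau(j),|X_j|)$, the matrix $(p_j(X_l))$ is therefore triangular with unit diagonal. So $p_1,\dots,p_k$ are linearly independent. The quadratic forms in $n-1$ variables have dimension $\binom n2$. □

**Theorem 2.3.** *For every $n\ge3$, there is an affine network in which each of $\binom n2$ cuts is the unique minimum cut of some pair at some value of the parameter. In this network, at least $\binom{n-1}2+1$ trees are needed to provide a cut tree for every value.*

**Proof:** Let $N=n-1$, $U=\{1,\dots,N\}$, $\Lambda=1$ and $\varepsilon=1/(2N^2)$. Give every pair in $U$ capacity $\varepsilon$, and give each pair $\{j,j+1\}$ an additional capacity $N-j$. Put $w_\lambda(1)=N+\lambda$, and $w_\lambda(j)=j\lambda$ for $j>1$. For an interval $[i,j]$ with $\ell=j-i+1$ elements,

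$$c_\lambda([i,j])=(N-i+1)+(N-j)+\lambda(i+\dots+j)+\varepsilon\ell(N-\ell).$$

Consider the pair $i,u$ and a set $X\ni i$. Let $[i',j]$ be the maximal interval of $X$ containing $i$. Without the $\varepsilon$ terms, the capacity of $X$ is the sum of the capacities of its maximal intervals, and each of these is at least 1. Hence, if $X\ne[i,j]$, replacing $X$ by $[i,j]$ saves at least 1 in these terms. The $\varepsilon$ terms never exceed $1/8$. So every minimum $i$–$u$ cut has the form $[i,j]$.

For $i<j$,

$$c_\lambda([i,j])-c_\lambda([i,j-1])=j(\lambda-\lambda_{ij}),\qquad \lambda_{ij}=\frac{1-\varepsilon(N-2\ell+1)}{j}.$$

Since $|j\lambda_{ij}-1|<1/(2N)$, these values lie in $(0,1)$, and $\lambda_{ij}>\lambda_{i'j'}$ whenever $j<j'$. For fixed $j$, different $i$ give different values. Thus the $\binom N2$ values $\lambda_{ij}$ are distinct.

Away from these values the minimum $i$–$u$ cut is unique. As $\lambda$ grows, it runs through $[i,N],[i,N-1],\dots,[i,i]$. This gives $\binom{N+1}2=\binom n2$ cuts.

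On each of the $\binom N2+1$ open intervals determined by the $\lambda_{ij}$, the $N$ minimum $i$–$u$ cuts are distinct. They must therefore be exactly the fundamental cuts of any cut tree. Different intervals give different families of cuts, and so need different trees. □

### 2.3 Counting the cut trees

The bound on the cuts does not immediately bound the trees, since a cut may leave the cut tree and return later. We will count the breakpoints of the function $W(\lambda)$ of Section 1.1 instead. Throughout this section the network is affine.

For a class $A$ and $a\in A$, put

$$g_A(a,\lambda)=\min\{c_\lambda(X):a\in X\subseteq P_A\},\qquad h_A(\lambda)=\max_{a\in A}g_A(a,\lambda).$$

These are continuous piecewise linear functions of $\lambda$.

**Property 2.3.** *$W(\lambda)=h_U(\lambda)+\sum\min\{h_A(\lambda),h_B(\lambda)\}$, where the sum is over the pairs of siblings.*

**Proof:** Fix $\lambda$ and omit it from the notation. In this proof, regard $V$ as a class split into $U$ and $\{u\}$, with $g_{\{u\}}(u)=h_{\{u\}}=+\infty$. For siblings $A,B$ and for $s\in A$, $t\in B$, we have

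$$\kappa(s,t)=\min\{g_A(s),g_B(t)\}.\tag{7}$$

This is immediate for $U$ and $\{u\}$, and it follows from Property 2.1 for the other siblings.

For each pair of siblings, join a maximizer $a$ of $g_A$ to a maximizer $b$ of $g_B$. The resulting tree on $V$ has the stated weight. It is a maximum spanning tree if, for all $s,t$, every edge of its $s$–$t$ path has weight at least $\kappa(s,t)$.

We prove this by induction on the smallest class $A\cup B$ containing both nodes, with $s\in A$ and $t\in B$. By (7), each of $\kappa(a,b)$, $\kappa(a,t)$ and $\kappa(s,b)$ is at least $\kappa(s,t)$. By (3), so are $\kappa(s,a)$ and $\kappa(b,t)$, when their arguments are distinct. The path consists of the $s$–$a$ path within $A$, the edge $ab$, and the $b$–$t$ path within $B$. The induction hypothesis applies to the first and last parts. □

The next argument adapts the nested clusterings of Flake, Tarjan, and Tsioutsiouliklis (2004).

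**Property 2.4.** *The function $h_A$ is the upper envelope of fewer than $2n$ line segments, at most $|A|$ of which are defined at any one value of $\lambda$.*

**Proof:** Let $X_a$ be the least minimizer for $g_A(a,\lambda)$, and let $a,a'\in A$. If $a'\in X_a$, then $g_A(a',\lambda)\le g_A(a,\lambda)$, and (1) gives $X_{a'}\subseteq X_a$. If $a'\notin X_a$ and $a\notin X_{a'}$, then (2) shows that $X_a\setminus X_{a'}$ is also a minimizer for $a$. Hence the two sets are disjoint.

Call the inclusion-maximal sets among the $X_a$ the *top sets* at $\lambda$. They are pairwise disjoint, there are at most $|A|$ of them, and $h_A(\lambda)$ is the largest of their capacities.

By Theorem 1.2, each top set is contained in a top set of every earlier value. So the top sets of all values form a laminar family, which has fewer than $2n$ members. Moreover, suppose that $X$ is a top set at $\lambda_1$ and at $\lambda_3$, and let $\lambda_1<\lambda_2<\lambda_3$. Then $X\subseteq X'\subseteq X''$ for top sets $X'$ at $\lambda_2$ and $X''$ at $\lambda_1$, which forces $X=X'=X''$. Thus each member is a top set on an interval. Its capacity over that interval gives one segment. □

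**Theorem 2.4.** *In an affine network, $[0,\Lambda]$ can be divided into $O(n^2)$ intervals such that, on each of them, one tree is a cut tree throughout.*

**Proof:** By Property 1.1, $W=\min_TW_T$, so $W$ is concave and piecewise linear. Let $T$ be a cut tree at an interior point of a piece. The affine function $W_T$ is at least $W$ and meets it at that point, so the two agree on the whole piece. Hence $T$ is a cut tree on the whole piece. It remains to count the breakpoints of $W$.

Call a point at which the slope of a function decreases a *corner*. Every breakpoint of $W$ is a corner of some summand in Property 2.3. By Property 2.4, $h_U$ has $O(n)$ corners, since it is convex between consecutive segment endpoints.

Consider siblings $A,B$ with $k=|B|\le|A|$. Sort the fewer than $8n$ endpoints of their segments, with multiplicity, and cut $[0,\Lambda]$ at every $k$-th one. This gives $O(n/k)$ open slabs, each containing fewer than $k$ endpoints. A slab meets fewer than $2k$ segments of $h_B$. It meets fewer than $k$ segments of $h_A$ that do not span it.

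The upper envelope of $O(k)$ segments has $O(k\alpha(k))$ pieces, where $\alpha$ is the inverse Ackermann function (Hart and Sharir, 1986). We only need the weaker bound $O(k\log 2k)$. Apply it to the segments of $h_B$, and to the non-spanning segments of $h_A$. The slab splits into $O(k\log2k)$ intervals on which $h_B$ is affine and $h_A$ is a maximum of affine functions, hence convex.

In each such interval the set $\{h_A<h_B\}$ is an interval, and only its two ends can be corners of $\min\{h_A,h_B\}$. This summand therefore has $O(n\log2k)$ corners in all.

Finally, the classes of size at least $2^i$ form a rooted tree with at most $n/2^i$ leaves. So at most $n/2^i$ pairs of siblings have $k\ge2^i$. Summing over the pairs of siblings,

$$\sum\bigl(1+\lfloor\log_2k\rfloor\bigr)\le\sum_{i\ge0}n/2^i=2n.$$

The total number of corners is $O(n^2)$. □

### 2.4 The algorithm and its time complexity

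For an affine network, Theorem 2.1 leads to the following algorithm.

*All pairs parametric algorithm*

1. Compute a cut tree of $G-u$, and from it the classes and the sets $P_A$.
2. For each class $A$, compute the function $z_A(\lambda)$ and its nested minimizers by Theorem 1.2.
3. Split $\mathcal T$ into heavy paths (Sleator and Tarjan, 1983), and build a balanced binary tree over the edges of each. At every node of these binary trees, store the lower envelope of the functions $z_A$ below it, labelling each piece with its class.

**Theorem 2.5.** *In an affine network, the algorithm takes $O(n^2m\log(n^2/m))$ time and stores $O(n^2\log n)$ numbers. Afterwards, for any $s$, $t$ and $\lambda$, one obtains $\kappa_\lambda(s,t)$ in $O(\log^3n)$ time, a minimum $s$–$t$ cut in $O(n)$ time, and a cut tree at $\lambda$ in $O(n^2)$ time.*

**Proof:** Steps 1 and 2 consist of $O(n)$ computations, each taking $O(nm\log(n^2/m))$ time. A minimum of concave piecewise linear functions has no more pieces than these functions have together. Each $z_A$ enters $O(\log n)$ envelopes. So Step 3, performed by merging, takes $O(n^2\log n)$ time and space.

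The $s$–$t$ path of $\mathcal T$ is the union of $O(\log^2n)$ stored ranges. One binary search in each gives a lightest edge $e_A$ of the path, and its weight is $\kappa_\lambda(s,t)$.

Suppose that $s\in A$, and let $X$ be the stored minimizer for $z_A(\lambda)$. By the first part of the proof of Theorem 2.1, a minimum cut is $X$ if $t\notin X$, and $X\cap P_D$ otherwise. It is formed in $O(n)$ time. Theorem 1.1 then gives the cut tree. □

This is the time bound of the Gomory–Hu algorithm with push-relabel for a *single* value of the parameter. Faster flow algorithms can also be used in Step 2, by a known bisection technique (see Axiotis et al., 2021).

**Corollary 2.2.** *If the data of an affine network, including $\Lambda$, are integers bounded by a polynomial in $n$, the algorithm can be run in $n\,m^{1+o(1)}$ time.*

**Proof:** The breakpoints of $z_A$ are rationals with polynomially bounded denominators. Hence $O(\log n)$ rounds of bisection of $[0,\Lambda]$ separate them. At the midpoint of a subinterval $[\lambda',\lambda'']$, only the nodes of $Z_A(\lambda')\setminus Z_A(\lambda'')$ are undecided. If this set is empty, the subinterval needs no further work.

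Within a round these sets are disjoint, so the round is one minimum cut computation on $O(m)$ edges. At the end, on each subinterval, $z_A$ is the smaller of the capacities of $Z_A(\lambda')$ and $Z_A(\lambda'')$. Each minimum cut computation, including those of Step 1, takes $m^{1+o(1)}$ time (van den Brand et al., 2023). □

One may ask whether far fewer than $n$ flow computations could suffice, as they do for a single cut tree. The next result gives an obstacle. It cancels source capacities against sink capacities, a device used in lower bounds for incremental flows (Dahlgaard, 2016).

**Theorem 2.6.** *Let $d_Q$ be the cut function of an undirected network on a node set $Q$, and let $q_1,\dots,q_k\in\mathbb R^Q$. By adding $k+2$ nodes and $O(k|Q|)$ edges, one obtains an affine network in which $k$ values $\kappa_\lambda(s,t)$ determine the $k$ numbers $\min_{S\subseteq Q}\{d_Q(S)+q_i(S)\}$.*

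**Proof:** Put $q_0=q_{k+1}=0$, choose $L>\max_{i,v}|q_i(v)|$, and let $\Lambda=2kL$. Join each $v\in Q$ to a new node $u$ with capacity $\lambda$. For $j=1,\dots,k+1$, join it to a new node $a_j$ with capacity

$$L+\tfrac12\bigl(q_{j-1}(v)-q_j(v)\bigr),$$

increased by $(k+1)L$ when $j=1$. Add a path $a_1,\dots,a_{k+1},u$ whose edges have a capacity $M$ larger than the total of all the other capacities at $\Lambda$.

A minimum $a_i$–$a_{i+1}$ cut contains only one edge of this path, so it has the form $\{a_1,\dots,a_i\}\cup S$ with $S\subseteq Q$. The capacity from $v$ to $\{a_1,\dots,a_i\}$ is $(k+1+i)L-q_i(v)/2$. The capacity from $v$ to $\{a_{i+1},\dots,a_{k+1}\}$ is $(k+1-i)L+q_i(v)/2$. The cut therefore has capacity

$$M+|Q|(k+1+i)L-\tfrac12q_i(Q)+d_Q(S)+q_i(S)+(\lambda-2iL)|S|.$$

Taking $\lambda=2iL$ gives the $i$-th number, up to a known constant. □

Thus the problem contains $\Omega(n)$ minimum cut problems on a common network, each with its own arbitrary source and sink capacities.

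These include triangle detection. Take two copies of the node set of a graph, and represent each edge by arcs from the first copy to the second. A node lies on a triangle exactly when the minimum directed cut from its neighbours in the first copy to its neighbours in the second is positive. A directed cut function is half an undirected one plus a linear term, and terminals are imposed by large linear terms. Hence preprocessing time $n^{2+o(1)}$ in Theorem 2.5 would detect triangles in $n^{2+o(1)}$ time, which is not known to be possible.

### 2.5 The limits of the result

Say that a tree whose nodes include $V$ *serves* a family of networks on $V$ if, for each network, its edges can be weighted so that every $\kappa(s,t)$ is the least weight on the $s$–$t$ path.

**Theorem 2.7.** *For a set $F$ of pairs of nodes, the following are equivalent:*

1. *for every choice of the capacities outside $F$, one tree serves all choices of the capacities on $F$;*
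2. *no two pairs of $F$ are disjoint.*

**Proof:** If no two pairs are disjoint, then $F$ is a star or a triangle. The star is covered by Theorem 2.1.

Replace a triangle by a new node $u$ joined to its three corners, where $w(v)$ is the total capacity of the two triangle edges at $v$. Each of these three numbers is at most the sum of the other two. So, with $u$ on the cheaper side, every cut of $V$ keeps its capacity. Theorem 2.1 applies again.

Conversely, let $aa'$ and $bb'$ be disjoint pairs of $F$, and give both capacity $\lambda$. Give $ab$ and $a'b'$ capacity 1, and all other pairs capacity 0. At $\lambda=0$,

$$\kappa(a,b)=\kappa(a',b')=1>0=\kappa(a,a').$$

A serving tree must therefore have an edge separating $\{a,b\}$ from $\{a',b'\}$. At $\lambda=2$,

$$\kappa(a,a')=\kappa(b,b')=3>2=\kappa(a,b).$$

So it must also have an edge separating $\{a,a'\}$ from $\{b,b'\}$. No tree has both. □

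The quadratic bound also depends on the network being undirected. The networks below belong both to the class of Arai, Ueno, and Kajitani (1993) and to that of Scutellà (2007).

**Theorem 2.8.** *Consider directed networks in which only the arcs leaving $u$ vary, with nondecreasing affine capacities. The worst-case number of cuts needed for all ordered pairs and all values of the parameter is $\Theta(n^3)$.*

**Proof:** Each ordered pair needs $O(n)$ cuts, by the two chains of Scutellà (2007, Theorem 2.2), or by a single chain if $u$ is one of its ends.

For the lower bound, take $u$ and nodes $s_i,t_j,x_l$, for $1\le i,j,l\le k$. Add arcs $(s_i,u)$ of very large capacity, arcs $(s_i,t_j)$ of capacity 1, arcs $(u,x_l)$ of capacity $\lambda$, and arcs $(x_l,t_j)$ of capacity $l$.

In a minimum cut from $s_i$ to $t_j$, the node $u$ is on the source side. So is every other $t_{j'}$, since it has no leaving arcs and receives an arc from $s_i$. Symmetrically, every other $s_{i'}$ is on the sink side. The node $x_l$ then costs $l$ on the source side and $\lambda$ on the sink side.

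For non-integer $\lambda\in(0,k+1)$ the minimum cut is therefore unique, and it determines $i$, $j$ and $\lfloor\lambda\rfloor$. This gives $k^2(k+1)$ cuts on $3k+1$ nodes. □

## 3 Conclusion

In an undirected network with one critical node, the savings of Gomory and Hu and of Gallo, Grigoriadis, and Tarjan can be combined. The cut tree may change quadratically many times, but a tree with $n-2$ auxiliary nodes never changes shape, and its weights are given by $2n-3$ fixed minimum cut problems.

Theorem 2.1 also says something about a critical node whose entering and leaving capacities differ, as in Scutellà (2007), provided that $G-u$ is undirected. Let $w^-$ and $w^+$ be these two capacity vectors. The smaller of the maximum flow values from $s$ to $t$ and from $t$ to $s$ is $\min\{\kappa_{w^-}(s,t),\kappa_{w^+}(s,t)\}$. It is therefore represented by the same tree, with weights $\min\{z_A(w^-),z_A(w^+)\}$.

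Two questions remain open. The worst-case number of cuts is known exactly, but the number of cut trees only up to a constant factor. Also, our algorithm returns values and cuts, and we do not know whether the maximum flows themselves have a comparably small description for all pairs.
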